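# A Round Hierarchy for Crawling with Cautious Users and Stochastic Probing with Bounded Complementarity

Claude

*Autonomous unpublished manuscript*

Abstract—**A cautious user of an Online Social Network (OSN) accepts a friend request only from an account with enough mutual friends. We determine how many rounds of interaction this rule forces on an attacker. In the model of Li, Pan, Tong and Pan, where cautious users are pairwise non-adjacent, let all thresholds be at most a constant $\theta$. Then $\theta+1$ batches of requests come within a polylogarithmic factor of the best sequential attack with the same budget, while $\theta$ batches can lose a polynomial factor. The upper bound follows from a general theorem on probing $n$ independent finite-state items under a downward-closed constraint. For fixed $d$ and any objective that is a maximum over positive hypergraphs of rank $d$ (MPH-$d$), a policy with $d$ batches, each feasible on its own, is within $O_d((\log^2 n/\log\log n)^d)$ of the sequential optimum. No fixed number of batches improves the exponent $2d$, and $d-1$ batches can lose $\Omega_d(n^{1/d})$. To our knowledge, a polylogarithmic bound for this class was known only for $d=1$. The results concern the existence of policies, not their running time.**

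Index Terms—**Adaptive Crawling, Stochastic Probing, Adaptivity Gap, Adaptive Non-submodular Optimization**

## I. Introduction

Socialbots collect private data from OSNs by befriending users [1]. Li, Pan, Tong and Pan [2] modeled a natural defense: a *cautious* user accepts a request only when the number of mutual friends reaches a threshold. They named the attacker's problem Adaptive Crawling with Cautious Users (ACCU), showed that it is not adaptive submodular, and analyzed a greedy attack through an instance-dependent ratio.

Their attacker waits for each answer before sending the next request. Waiting is slow, which is why earlier work considered sending requests in batches [3]. Without cautious users, one batch is within a constant factor of any sequential attack [4], [5]. To understand what caution achieves, we therefore ask how often the attacker must stop and wait. A priori the answer could grow with the budget, since a sequential attack can revise its plan after every answer.

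The question reaches beyond crawling. A threshold makes friends *complements*, because several of them are needed together. The standard measure of complementarity is the MPH hierarchy [6]. Its first level consists of the fractionally subadditive (XOS) functions, and its last level contains all normalized monotone set functions. Gupta, Nagarajan and Singla [4] asked whether one batch is within a polylogarithmic factor of optimal on the first level. Li, Liu and Zhang [7] proved that it is, and Rubinstein and Singla [8] showed that the loss can be nearly $\log^2 n$. On higher levels, one batch loses a polynomial factor.

We settle every fixed level: the degree of complementarity is the number of batches needed for a polylogarithmic loss. Our contributions are as follows, with $d$ and $\theta$ fixed.

- For independent finite-state items, an MPH-$d$ objective and any downward-closed constraint, $d$ feasible batches lose only $O_d((\log^2 n/\log\log n)^d)$ (Theorem 1). The bound does not depend on the probabilities, the weights or the number of states. Under a cardinality constraint, the batches can share the original budget (Corollary 1).
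- With fewer than $d$ batches the loss can be $\Omega_d(n^{1/d})$. With any fixed number of batches it can be $\Omega((\log n/\log\log n)^{2d})$ (Theorem 3). For general constraints, requiring the union of the batches to be feasible can cost a polynomial factor (Theorem 5).
- For ACCU with thresholds at most $\theta$, an attack with $\theta+1$ batches and the original budget loses $O_\theta((\log^2 n/\log\log n)^\theta)$ (Theorem 2). With $\theta$ batches the loss can be $\Omega_\theta(n^{1/(\theta+1)})$ (Theorem 4).

**Related Works.** Constant adaptivity gaps for submodular objectives were proved in [9], [4], [5]. Special norms were treated in [10], and general monotone norms, including XOS objectives, in [7]. For $d=1$, Theorem 1 does not improve the dependence on $n$ in [7]. Limited rounds have been studied for stochastic submodular cover [11] and adaptive submodular objectives [12]. Fujii and Sakaue [13] bound adaptivity gaps through a submodularity ratio, but such ratios can be arbitrarily small in the presence of thresholds.

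Our proof borrows several ideas. Probing along a simulated run of the optimal policy is the method of [4]. Processing a run from its end, taking a union bound over short labels, and keeping one scale of weights appear in [7]; see also [14]. Splitting the variables at random is standard in decoupling [15]. The new ingredients are an exact backward resampling of a run, a rule that selects which item of a hyperedge to postpone, and a potential that pays for subsampling only once over all $d$ steps.

**Organization.** Section II defines the models. Section III gives the batching algorithm and its guarantees. Section IV proves the lower bounds, and Section V concludes.

## II. Problem Formulation

### A. Models

**Network Model.** We follow [2]. There are $n$ users, split into reckless users $V_R$ and cautious users $V_C$. Each possible edge $uv$ exists independently with a known probability $p_{uv}$. No edge joins two cautious users. The attacker starts with no friends, and sees a user's edges upon befriending that user.

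**Acceptance Model.** A reckless user $u$ accepts with a known probability $q_u$, independently of everything else, and never changes this answer. A cautious user $c$ accepts exactly when at least $\theta_c$ of its neighbors are friends of the attacker, where $1\le\theta_c\le\theta$.

**Benefit Model.** A friend $v$ yields $B_f(v)$. A non-friend $v$ adjacent to a friend yields $B_{fof}(v)$, where $B_f(v)\ge B_{fof}(v)\ge0$.

**Probing Model.** In the general model there are $n$ items with independent states $X_i$. Each $X_i$ has a known law $\mu_i$ on a finite set and is revealed when $i$ is probed. A nonempty downward-closed family $\mathcal F\subseteq2^{[n]}$ specifies the feasible sets. Probing a set $S$ earns $f(S,X)$.

**Definition 1** (MPH-$d$ objective). *A clause $w$ assigns a weight $w(e,x_e)\ge0$ to each set $e$ of between $1$ and $d$ items and each vector $x_e$ of their states. An objective is MPH-$d$ if, for a finite set $\mathcal W$ of clauses,*
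$$f(S,x)=\max_{w\in\mathcal W}\sum_{e\subseteq S}w(e,x_e).$$

When items are active or inactive and only fully active sets carry weight, this is the class of [6].

### B. Problem Definition

**Definition 2** (Batched probing). *A sequential policy probes one item at a time and keeps the probed set in $\mathcal F$. An $r$-batch policy probes $r$ sets from $\mathcal F$ in turn, choosing each from the states seen so far, and earns the value of their union. It is strict if the union always lies in $\mathcal F$. The optimal expected values of sequential and $r$-batch policies are $\mathrm{OPT}$ and $\mathrm{OPT}_r$.*

**Definition 3** (Batched ACCU). *$\mathrm{BEN}$ is the largest expected benefit of a sequential attack that sends at most $k$ requests. $\mathrm{BEN}_r$ is the largest expected benefit of an attack that sends at most $k$ requests in total, in $r$ batches, and sees answers only between batches.*

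Within a batch, requests are processed in a fixed order with reckless users first. This only strengthens our lower bound, and our upper bound never mixes the two kinds of users in a batch.

## III. The Batching Algorithm and Its Theoretical Guarantees

We first treat the probing model and then return to cautious users.

### A. The Batching Algorithm

Fix an optimal deterministic sequential policy $\pi$. Add single-state dummy items that carry no weight and do not affect feasibility. We may then assume that $\pi$ always probes exactly $L\le n$ distinct items, and that $n$ exceeds any required constant depending on $d$. This changes $n$ by a factor $O_d(1)$.

Let $I_t$ be the item that $\pi$ probes at time $t$. Put $Y_t=X_{I_t}$ and $H_t=(I_1,Y_1,\dots,I_t,Y_t)$. Note that $H_{t-1}$ determines $I_t$. Set
$$\varepsilon=\frac{\ln\ln n}{2400\,d^3\ln n},\qquad s=\lceil3\log_2n\rceil .$$
Let $\xi_1,\dots,\xi_L\in\{0,1\}$ be independent coins of mean $\varepsilon$, independent of $X$. The *potential* of an objective $g$ is
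$$\Phi(g)=\mathbb E\,g(\{I_t:\xi_t=1\},X).$$

Call $g$ *$j$-uniform on $U$* if its clauses put weight only on $j$-element subsets of $U$. A $0$-uniform objective is a nonnegative constant. For such $g$, with its given clauses, write
$$\hat w(e,x_e)=\max_w w(e,x_e),\qquad \|g\|=\sum_{|e|=j}\mathbb E\,\hat w(e,X_e).$$

Delete from $f$ all weights on sets $e\notin\mathcal F$, which does not affect the value of $\pi$. Then keep only the sets of one size $j_0$, chosen so that $\pi$ still earns at least $\mathrm{OPT}/d$. The resulting objective $g_{j_0}\le f$ satisfies
$$\Phi(g_{j_0})\ge\varepsilon^d\,\mathrm{OPT}/d,\qquad \|g_{j_0}\|\le n^d\,\mathrm{OPT}.\tag{1}$$
The first bound holds because each set survives the coins with probability $\varepsilon^{j_0}$. The second holds because probing a single $e\in\mathcal F$ earns at least $\mathbb E\,\hat w(e,X_e)$.

The algorithm repeatedly reserves a class $C$ of items for the last batch not yet planned. Let $g$ be $j$-uniform on $U$ with $j\ge1$, let $C\subseteq U$, and let $X'$ be an independent copy of $X$. Define
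$$(\partial_Cg)(S,x)=\max_{\substack{A\in\mathcal F\\A\subseteq C}}\ \mathbb E_{X'}\max_w\sum_{\substack{e\subseteq S\setminus C\\|e|=j-1}}\ \sum_{v\in A}w\big(e\cup\{v\},(x_e,X'_v)\big).\tag{2}$$
This is the value of completing hyperedges by one more batch inside $C$.

**Algorithm 1: Batching by Rank Reduction**

1. Set $U_{j_0}=[n]$.
2. For $j=j_0,\dots,1$, choose $C_j\subseteq U_j$ maximizing $\Phi(\partial_{C_j}g_j)$. Set $g_{j-1}=\partial_{C_j}g_j$ and $U_{j-1}=U_j\setminus C_j$.
3. Set $S=\emptyset$.
4. For $j=1,\dots,j_0$, probe a set $A\subseteq C_j$ attaining the maximum in $(\partial_{C_j}g_j)(S,X)$, and add it to $S$.

### B. Theoretical Guarantee

We first check that the recursion is well defined.

**Lemma 1.** *$\partial_Cg$ is $(j-1)$-uniform on $U\setminus C$, and $\|\partial_Cg\|\le\|g\|$.*

*Proof.* For each $A$ in (2) and each map $x'\mapsto w_{x'}$ from state vectors to clauses of $g$, form the clause
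$$(e,x_e)\mapsto\mathbb E_{X'}\sum_{v\in A}w_{X'}\big(e\cup\{v\},(x_e,X'_v)\big)$$
on the $(j-1)$-subsets of $U\setminus C$. The maximum over these clauses is (2). Each weight is at most $\sum_{v\in C}\mathbb E\,\hat w(e\cup\{v\},(x_e,X'_v))$. Average over $x_e$ and sum over $e$, noting that $e\cup\{v\}$ determines $(e,v)$. □

The main task is to find a class $C$ that loses only a factor $O(ds)$ in potential. We proceed in three steps. First we select one *pivot* in each hyperedge, to be postponed. Next we keep a sparse record of the run and show that its later part rarely reveals the state of a pivot. Finally we regenerate the record using fresh states for the items in $C$.

Fix $g$ that is $j$-uniform on $U$, where $1\le j\le d$. Write $\Phi=\Phi(g)$ and $W=g(\{I_1,\dots,I_L\},X)$. As in (1), $\Phi\ge\varepsilon^d\,\mathbb EW$.

Choose, as a function of $(X,\xi)$, a clause $w^*$ attaining $g(\{I_t:\xi_t=1\},X)$. For a set $a$ of $j$ times, put $I(a)=\{I_t:t\in a\}$ and define its *mass*
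$$m(a)=w^*(I(a),X_{I(a)})\prod_{t\in a}\xi_t .$$
Thus $\mathbb E\sum_am(a)=\Phi$. Define
$$\deg_t=\sum_{a\ni t}m(a),\qquad\delta_t=\mathbb E[\deg_t\mid X,\xi_{>t}].$$
Then $0\le\delta_t\le W$ and $\mathbb E\sum_t\delta_t=j\Phi$. The pivot $\mathrm{piv}(a)$ is the time $t\in a$ with the smallest $\delta_t$, with ties going to the earliest time.

Next draw a *scale* $\tau$, using only $X$ and new randomness. If $W=0$, let $\tau=0$. Otherwise $\tau=0$ with probability $1/2$, and $\tau$ equals each of the $s$ largest numbers $2^i\le W$, $i\in\mathbb Z$, with probability $1/(2s)$. The coins $\xi$ are independent of $(X,\tau)$.

Given $C$, call $a$ *matched* if
$$\tau\le\delta_{\mathrm{piv}(a)}<2\tau\qquad\text{and}\qquad I(a)\cap C=\{I_{\mathrm{piv}(a)}\}.$$

**Lemma 2.** *For some $C\subseteq U$, the matched sets have expected total mass at least $\Phi/(12ds)$.*

*Proof.* The sets with $\delta_{\mathrm{piv}(a)}<2W/n^3$ have expected mass at most
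$$\sum_t\mathbb E\big[\deg_t\mathbf 1\{\delta_t<2W/n^3\}\big]=\sum_t\mathbb E\big[\delta_t\mathbf 1\{\delta_t<2W/n^3\}\big]\le\frac{2\,\mathbb EW}{n^2}\le\frac\Phi2 .$$
The last step uses $\varepsilon^d\ge4/n^2$.

Every other set of positive mass has $\delta_{\mathrm{piv}(a)}\in[2W/n^3,W]$. The smallest positive scale is at most $2^{1-s}W\le2W/n^3$. So, given $(X,\xi)$, the first matching condition holds with probability $1/(2s)$.

Now put each item of $U$ into $C$ independently with probability $1/j$. The second condition then holds with probability $\frac1j(1-\frac1j)^{j-1}\ge\frac1{3d}$. Some $C$ does at least as well as the average. □

Fix this $C$. We define *records* $G_L,\dots,G_0$ backward in time, with $G_L$ empty. Once the random variable $G_t$ is defined, let
$$\nu_t(y)=\Pr[Y_t=y\mid H_{t-1},G_t],\qquad\Lambda_t=\{y:\varepsilon\,\nu_t(y)>\mu_{I_t}(y)\}.$$

- Time $t$ is *exposed* if $Y_t\in\Lambda_t$.
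- Time $t$ is *kept* if $\xi_t=1$, $0<\tau\le\delta_t$, and either $I_t\notin C$ or $t$ is not exposed.

Put $Z_t=(\tau,I_t,Y_t)$ if $t$ is kept and $Z_t=\bot$ otherwise. The record $G_{t-1}$ is $G_t$ together with the new entry $(\xi_t,Z_t)$. Let $K$ be the set of kept times and $N$ the number of exposed times. We use two facts.

**(F1)** *$G_t$, $\delta_t$ and the event that $t$ is exposed are determined by $(X,\tau,\xi_{>t})$.* This follows by backward induction.

**(F2)** *If no time after $t$ is kept, then $\Lambda_t=\emptyset$.* Given $(H_{t-1},\xi_{>t})$, the event that no later time is kept has probability at least $1/2$, since it contains $\{\tau=0\}$. Conditioning on it gives $\nu_t\le2\mu_{I_t}$, and $\varepsilon\le1/2$.

**Lemma 3.** $\ \mathbb E[\tau N]\le\dfrac{\Phi}{48ds}+n^{-6d}\|g\|$.

*Proof.* Let $\lambda=\ln(1/\varepsilon)$. For large $n$ we have $\max\{2,\frac12\ln\ln n\}\le\lambda\le\ln n$. Let $R=\varepsilon^{-1}\sum_t\mu_{I_t}(\Lambda_t)$. By (F2), $G_t$ determines $\tau$ whenever $\Lambda_t\ne\emptyset$. Hence
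$$\mathbb E[\tau R]\le\sum_t\mathbb E[\tau\,\nu_t(\Lambda_t)]=\mathbb E[\tau N].\tag{3}$$

If $K=\emptyset$, then $N=R=0$ by (F2). Otherwise give the outcome the *label*
$$\ell=(\tau,\ K,\ (I_t)_{t\in K},\ e),$$
where $e$ is a $j$-set maximizing $\hat w(e,X_e)$. Then
$$\tau\le W\le n^d\,\hat w(e,X_e).\tag{4}$$
Let $J_\ell=I(K)\cup e$, so that $|J_\ell|\le2d|K|$.

Fix a possible label $\ell$. From $\ell$, $\xi$ and $X_{J_\ell}$ one can write down the records $G_t^\ell$ that would arise if the label were $\ell$. These are defined on every outcome. Let $\Lambda_t^\ell$ be the set $\Lambda_t$ evaluated at $(H_{t-1},G_t^\ell)$, taken to be empty if this value of $(H_{t-1},G_t)$ has probability zero. Put
$$M_\ell=\exp\sum_{t:\,I_t\notin J_\ell}\Big(\lambda\mathbf 1\{Y_t\in\Lambda_t^\ell\}-\varepsilon^{-1}\mu_{I_t}(\Lambda_t^\ell)\Big).$$
Given $(\xi,X_{J_\ell},H_{t-1})$, the set $\Lambda_t^\ell$ is fixed, and $Y_t$ has law $\mu_{I_t}$ if $I_t\notin J_\ell$. Since $1+(\varepsilon^{-1}-1)p\le\exp(p/\varepsilon)$, each factor of $M_\ell$ has conditional mean at most one. Therefore
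$$\mathbb E[M_\ell\mid\xi,X_{J_\ell}]\le1.\tag{5}$$

On outcomes with label $\ell$ we have $\ln M_\ell\ge\lambda(N-|J_\ell|)-R$. Apply $\ln M\le b+M\exp(-b)$ with $b=10d|K|\ln n$ to get
$$\lambda N-R\le12d|K|\ln n+n^{-10d|K|}M_\ell.\tag{6}$$
We multiply (6) by $\tau$ and bound the expectations of the two terms on the right.

For the first term, each positive scale has conditional probability at most $1/(2s)$, and the powers of two up to $\delta_t$ sum to at most $2\delta_t$. As $\xi_t$ is independent of $\delta_t$,
$$\mathbb E[\tau|K|]\le\sum_t\mathbb E[\xi_t\,\tau\,\mathbf 1\{\tau\le\delta_t\}]\le\frac1s\sum_t\mathbb E[\xi_t\delta_t]\le\frac{\varepsilon d\,\Phi}s .$$

For the second term, write $\tau_\ell,K_\ell,e_\ell$ for the parts of $\ell$. By (4), the label $\ell$ can occur only if $\tau_\ell\le n^d\hat w(e_\ell,X_{e_\ell})$, an event determined by $X_{J_\ell}$. There are at most $n^{2i}$ choices of $K$ and $(I_t)_{t\in K}$ with $|K|=i$. By (5) and the same geometric sum, the second term contributes at most
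$$\sum_\ell n^{-10d|K_\ell|}\,\tau_\ell\Pr[\tau_\ell\le n^d\hat w(e_\ell,X_{e_\ell})]\le\sum_{i\ge1}n^{(2-10d)i}\cdot2n^d\|g\|\le n^{-6d}\|g\|.$$

Together with (3), these bounds give
$$(\lambda-1)\,\mathbb E[\tau N]\le\frac{12d^2\varepsilon\ln n}{s}\,\Phi+n^{-6d}\|g\|.$$
The lemma follows from $\lambda-1\ge\max\{1,\frac14\ln\ln n\}$ and the choice of $\varepsilon$. □

Call $a$ *useful* if $a\subseteq K$ and $|I(a)\cap C|=1$.

**Lemma 4.** *$\Phi(\partial_Cg)$ is at least the expected total mass of the useful sets.*

*Proof.* Write $P_t=(H_t,\xi_{\le t})$. Take a copy $(\tilde X,\tilde\xi)$ of $(X,\xi)$, and mark the quantities of its run with tildes. Let $X'$ be a further independent copy of $X$. We build records $\tilde G_L,\dots,\tilde G_0$ with two properties:

1. $(\tilde P_t,\tilde G_t)$ has the same law as $(P_t,G_t)$.
2. The construction of $\tilde G_t$ reads $X'$ only at the items $\tilde I_{t+1},\dots,\tilde I_L$.

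Both hold for the empty record $\tilde G_L$. Given $\tilde G_t$, we draw the entry for time $t$ as follows.

*Case $\tilde I_t\notin C$.* Draw it from the conditional law of $(\xi_t,Z_t)$ given $(P_t,G_t)=(\tilde P_t,\tilde G_t)$. If the entry is a kept one, then $\tilde\xi_t=1$, and the entry names the item $\tilde I_t$ and the state $\tilde Y_t$.

*Case $\tilde I_t\in C$.* Let $\kappa$ be the conditional law of $(\xi_t,Z_t)$ given $(P_{t-1},G_t)=(\tilde P_{t-1},\tilde G_t)$. By (F1), $\xi_{\le t}$ is independent of $(H_t,G_t)$, so
$$\Pr[\xi_t=1,\ Y_t=y\mid P_{t-1},G_t]=\varepsilon\,\nu_t(y).$$
An item of $C$ is kept in state $y$ only if $y\notin\Lambda_t$. Hence, for each $y$, the kept entries naming $y$ have total $\kappa$-probability at most $\mu_{\tilde I_t}(y)$.

Now read $y=X'_{\tilde I_t}$. By property 2, it has law $\mu_{\tilde I_t}$ given $(\tilde X,\tilde\xi,\tilde G_t)$. Output each kept entry $z$ naming $y$ with probability $\kappa(z)/\mu_{\tilde I_t}(y)$. With the remaining probability, draw from $\kappa$ conditioned on $Z_t=\bot$. The entry has law exactly $\kappa$. If it is a kept one, it names the item $\tilde I_t$ and the state $X'_{\tilde I_t}$.

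The case is determined by $\tilde P_{t-1}$. In both cases the entry has the correct conditional law given $(\tilde P_{t-1},\tilde G_t)$. Thus both properties pass to $t-1$.

Finally, $\tilde G_0$ has the law of $G_0$. Draw $(X,\xi,\tau)$ from its conditional law given $G_0=\tilde G_0$. This triple has its original distribution, and each of its kept times $t$ satisfies $I_t=\tilde I_t$. Moreover,

- if $I_t\notin C$, then $\tilde\xi_t=1$ and $\tilde X_{I_t}=X_{I_t}$;
- if $I_t\in C$, then $X'_{I_t}=X_{I_t}$.

Evaluate (2) at $S=\{\tilde I_t:\tilde\xi_t=1\}$ and $x=\tilde X$. Use $A=C\cap\{\tilde I_1,\dots,\tilde I_L\}$, which is feasible and does not depend on $X'$. Bound the inner maximum from below using the clause $w^*$ of $(X,\xi)$. Each useful set $a$ then supplies a separate term equal to $m(a)$. Since $X'$ is independent of $(\tilde X,\tilde\xi)$, taking expectations proves the lemma. □

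**Lemma 5.** $\ \Phi(\partial_Cg)\ge\dfrac{\Phi(g)}{24ds}-2n^{-6d}\|g\|$.

*Proof.* Let $a$ be matched and have positive mass. Every $t\in a$ has $\xi_t=1$ and $\delta_t\ge\tau>0$, and only the pivot's item lies in $C$. So $a$ is useful unless its pivot is exposed.

We have $\mathbb E[\deg_t\mid X,\tau,\xi_{>t}]=\delta_t$. By (F1), the matched sets with an exposed pivot therefore have expected mass at most
$$\sum_t\mathbb E\big[\deg_t\mathbf 1\{\delta_t<2\tau,\ t\text{ exposed}\}\big]=\sum_t\mathbb E\big[\delta_t\mathbf 1\{\delta_t<2\tau,\ t\text{ exposed}\}\big]\le2\,\mathbb E[\tau N].$$
Now combine Lemmas 2, 3 and 4. □

**Theorem 1.** *Fix $d\ge1$. For $n$ independent finite-state items, any downward-closed $\mathcal F$ and any MPH-$d$ objective,*
$$\mathrm{OPT}\le O_d\!\left(\Big(\frac{\log^2n}{\log\log n}\Big)^{d}\right)\mathrm{OPT}_d .$$
*Algorithm 1 achieves this bound.*

*Proof.* The classes $C_j$ are disjoint, so no state in $C_j$ has been seen before batch $j$. If $S$ is the set probed earlier and $A$ is batch $j$, then (2) gives
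$$\mathbb E[g_j(S\cup A,X)\mid\text{earlier batches}]\ge g_{j-1}(S,X).$$
Hence the algorithm earns at least the constant $g_0=\Phi(g_0)$ in expectation. By (1), Lemma 1 and Lemma 5,
$$g_0\ge\left(\frac1d\Big(\frac{\varepsilon}{24ds}\Big)^d-2d\,n^{-5d}\right)\mathrm{OPT}.$$
For large $n$, the second term is at most half the first. □

**Corollary 1.** *If $\mathcal F$ consists of the sets of size at most $k$, then a strict $d$-batch policy achieves the bound of Theorem 1.*

*Proof.* If $k\le d$, use the sequential optimum. Otherwise give each batch $k$ slots, and select $k$ of the $dk$ slots uniformly at random in advance. Run Algorithm 1, really probing the items in selected slots and drawing simulated states for the others.

No item occurs twice, so the run has its usual law and is independent of the selection. Any given set of at most $d$ slots is fully selected with probability at least $\binom kd/\binom{dk}d\ge(3d)^{-d}$. Apply this to each hyperedge of the clause attaining the run's final value. □

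### C. Guarantee for Cautious Users

In ACCU an edge can be seen from both ends, so we first make the users independent. Replace each possible edge $uv$ by two independent arcs $u\to v$ and $v\to u$, each present with probability $p_{uv}$. A new friend reveals its outgoing arcs. Mutual friends and friends-of-friends are counted along arcs leaving friends.

This changes neither $\mathrm{BEN}$ nor $\mathrm{BEN}_r$. Indeed, let each edge take the value of the arc leaving whichever endpoint becomes a friend first. The opposite arc points to an existing friend, so it affects neither acceptance nor benefit. It is an independent coin that the attacker could toss itself.

Give each user $v$ two tokens: $v^-$ of weight $B_{fof}(v)$, and $v^+$ of weight $B_f(v)-B_{fof}(v)$. Let $\beta$ denote total weight. Put
$$\Gamma_u=\{u^-,u^+\}\cup\{v^-:u\to v\text{ is present}\},$$
except that $\Gamma_u=\emptyset$ if $u$ is reckless and rejects. The sets $\Gamma_u$ are independent. The benefit is $\beta(\bigcup\Gamma_u)$, where the union is over the requested reckless users and the cautious friends.

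Consider the probing instance with items $V_R$, states $\Gamma_u$ and budget $k$. Say that $(S,x)$ *unlocks* $c\in V_C$ if $c^-\in x_u$ for at least $\theta_c$ users $u\in S$. The objective is
$$h(S,x)=\max_A\ \mathbb E\,\beta\Big(\bigcup_{u\in S}x_u\cup\bigcup_{c\in A}\Gamma_c\Big),$$
where $A$ ranges over sets of at most $k$ cautious users unlocked by $(S,x)$.

**Lemma 6.** *The objective $h$ is MPH-$\theta$, and its sequential optimum is at least $\mathrm{BEN}/2$.*

*Proof.* Fix $(S,x)$ and a maximizing $A$. Order $S\cup A$, and let $\alpha_u$ be the expected weight of the tokens first covered by $u$. Then $\sum_u\alpha_u=h(S,x)$, and any subfamily of $S\cup A$ covers expected weight at least the sum of its $\alpha$'s.

For each $c\in A$, choose a set $e_c\subseteq S$ of $\theta_c$ users that unlock it. Form a clause by placing $\alpha_u$ on $(\{u\},x_u)$ for $u\in S$ and $\alpha_c$ on $(e_c,x_{e_c})$ for $c\in A$, adding weights that coincide. At any other argument, this clause counts only probed users in their prescribed states and cautious users that they unlock. So it never exceeds $h$, and it equals $h$ at $(S,x)$. These clauses represent $h$.

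The second claim uses the factor-two comparison of [5], which is short for coverage. Take an optimal attack that never repeats a request or asks a locked user. Let $\Gamma'_u$ be an independent copy of $\Gamma_u$ for cautious $u$, and let $\Gamma'_u=\Gamma_u$ otherwise.

Fix a token. Let $\sigma$ and $\sigma'$ be the first steps at which the requested user's $\Gamma$, respectively $\Gamma'$, contains it. Given both sets of all earlier users, the two sets of the next user have the same law. Hence $\Pr[\sigma=t\le\sigma']=\Pr[\sigma'=t\le\sigma]$ for each $t$, and
$$\Pr[\sigma<\infty]\le\Pr[\sigma<\infty,\ \sigma\le\sigma']+\Pr[\sigma'<\infty]\le2\Pr[\sigma'<\infty].$$
So the sets $\Gamma'$ of the requested users cover expected weight at least $\mathrm{BEN}/2$.

A probing policy can simulate this attack by drawing the cautious users' sets itself. Cautious users have only reckless neighbors, so its final $(S,x)$ unlocks every simulated cautious friend. Its expected $h$-value is therefore at least $\mathrm{BEN}/2$. □

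**Theorem 2.** *Fix $\theta\ge1$. Every ACCU instance of Section II with $n$ users and thresholds at most $\theta$ satisfies*
$$\mathrm{BEN}\le O_\theta\!\left(\Big(\frac{\log^2n}{\log\log n}\Big)^{\theta}\right)\mathrm{BEN}_{\theta+1}.$$

*Proof.* The claim is trivial if $k\le\theta+1$. Otherwise run Algorithm 1 on $h$, and then send one more batch to a maximizing set $A$. By Lemma 6 and Theorem 1, this earns the required benefit with at most $k$ requests per batch.

Select $k$ of the $(\theta+1)k$ slots as in Corollary 1. A weight $\alpha_u$ with $u\in S$ is earned if the slot of $u$ is selected. A weight $\alpha_c$ is earned if the slots of $c$ and $e_c$ are selected. Each event involves at most $\theta+1$ slots, so it has probability at least $(3\theta+3)^{-(\theta+1)}$. □

## IV. Tightness Results

We now show that the numbers of batches in Theorems 1 and 2, the exponent in Theorem 1, and the feasibility convention are all needed. Each lower bound holds for an infinite sequence of values of $n$.

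### A. Setup

Two of the constructions use trees, as does the XOS lower bound in [4]. The items are the non-root nodes of a tree of depth $D$, and each is independently *active* with probability at most $1/m$. An *inversion* is a pair of active nodes $u,v$ such that $u$ is a proper ancestor of $v$, the node $v$ is probed, and $u$ is not probed in a batch before the first batch containing $v$.

**Lemma 7.** *A batched policy that makes at most $k'$ probes creates an inversion with probability at most $k'D/m^2$. If there is no inversion, then the active probed nodes on any root-to-leaf path are first probed in distinct batches.*

*Proof.* Suppose a batch first probes $v$, and $u$ is an ancestor not probed earlier. Both states are unseen when the batch is chosen, so both are active with conditional probability at most $m^{-2}$. There are at most $k'D$ such pairs. The second claim follows from the definition. □

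### B. Number of Batches and Size of the Loss

We use the following result of Rubinstein and Singla [8, Theorem 6.2]. There are instances with $n_0$ independent nonnegative two-valued items, downward-closed families $\mathcal F_0$ and $\mathcal I$, and objective
$$f_0(S,x)=\max\Big\{\sum_{i\in A}x_i:A\subseteq S,\ A\in\mathcal I\Big\},$$
for which $\mathrm{OPT}/\mathrm{OPT}_1=\Omega((\log n_0/\log\log n_0)^2)$ under the constraint $\mathcal F_0$.

**Theorem 3.** *Fix $d\ge1$.*

*(a) There are MPH-$d$ instances with a cardinality constraint such that $\mathrm{OPT}/\mathrm{OPT}_r=\Omega_d(n^{1/d})$ for all $1\le r<d$.*

*(b) There are MPH-$d$ instances with a downward-closed constraint such that $\mathrm{OPT}/\mathrm{OPT}_r=\Omega_d\big(r^{-d}(\log n/\log\log n)^{2d}\big)$ for all $r\ge1$.*

*Proof.* (a) Take the $m$-ary tree of depth $d$, with activation probability $1/m$ and budget $dm$. The value is $1$ if some root-to-leaf path is fully probed and active, and $0$ otherwise. This objective is MPH-$d$, with one clause per path.

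A sequential policy probes all children of its current node and moves to an active one. It succeeds with probability at least $2^{-d}$. With $r<d$ batches, success requires an inversion, which has probability at most $d^3/m$ by Lemma 7. Finally, $n\le dm^d$.

(b) Take $d$ independent copies of the instance of [8]. A set is feasible if it is feasible in each copy, and the objective is the product of the $d$ objectives. Expanding the products of clauses shows that it is MPH-$d$. Let $\gamma$ and $\gamma_1$ be the sequential and one-batch optima of one copy. Then $\mathrm{OPT}\ge\gamma^d$.

For an $r$-batch policy, let $A_{b,i}$ be the set first probed in batch $i$ within copy $b$. Since $f_0$ is subadditive, the policy's value is at most
$$\sum_{i_1,\dots,i_d\in[r]}\ \prod_{b=1}^df_0(A_{b,i_b},X).$$
Given the history before batch $i$, the variables $f_0(A_{b,i},X)$, $b\in[d]$, are independent and have means at most $\gamma_1$. Conditioning from the last batch backward bounds the mean of each product by $\gamma_1^d$. Thus $\mathrm{OPT}_r\le(r\gamma_1)^d$, and $n=dn_0$. □

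**Theorem 4.** *Fix $\theta\ge1$. There are ACCU instances with deterministic edges and all thresholds equal to $\theta$ such that*
$$\mathrm{BEN}/\mathrm{BEN}_\theta=\Omega_\theta(n^{1/(\theta+1)}).$$
*There are also such instances with $\mathrm{BEN}/\mathrm{BEN}_r=\Omega_\theta\big((\log n/(r\log\log n))^{\theta-1}\big)$ for all $r\ge1$.*

*Proof.* Choose $D\ge\theta$ and $M\ge2$. Put $Q=\binom{D-1}{\theta-1}$, $m=MQ$ and $k=2Dm$.

The reckless users are the non-root nodes of a tree of depth $D$. Nodes at depth $D-1$ have $Dm$ children, and shallower nodes have $m$. Leaves accept with probability $1/(Dm)$, and other nodes with probability $1/m$. For each leaf and each choice of $\theta-1$ of its non-root proper ancestors, add $M$ cautious users adjacent to exactly these $\theta$ nodes. Cautious friends are worth $1$, and all other benefits are $0$. Then $m^D\le n\le3Dm^{D+1}$.

A sequential attack walks down the tree. It asks all children of its current node and moves to an accepting child if there is one, and to any child otherwise. It then asks the $m$ cautious neighbors of the leaf reached. This uses $k$ requests. Each node of the walk accepts with conditional probability at least $1/2$, so $\mathrm{BEN}\ge2^{-\theta}MQ$.

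Now consider an $r$-batch attack, and split its successful cautious requests into three groups.

- Some neighbor of the target was not asked in an earlier batch. Each such request succeeds with conditional probability at most $1/m$. This group contributes at most $k/m=2D$ in expectation.
- The run contains an inversion. By Lemma 7, this group contributes at most $k\cdot kD/m^2=4D^3$.
- All $\theta$ neighbors were asked earlier, and there is no inversion. These neighbors were first asked in distinct batches, which forces $r>\theta$. Each accepting leaf has at most $r$ ancestors that were asked and accepted, so it accounts for at most $Mr^{\theta-1}$ targets. The expected number of leaves that are asked and accept is at most $k/(Dm)=2$.

Therefore
$$\mathrm{BEN}_r\le6D^3+2Mr^{\theta-1}\mathbf 1\{r>\theta\}.$$
For the first claim, take $D=\theta$ and let $M=m$ grow. For the second, take $M=D^3$ and let $D$ grow. The ratio is then $\Omega_\theta((D/r)^{\theta-1})$, and $\log n=\Theta_\theta(D\log D)$. □

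### C. Sensitivity to the Feasibility Convention

Corollary 1 does not extend to all downward-closed constraints. As in [8], the construction uses a code to tie later probes to earlier choices.

**Theorem 5.** *There are MPH-$2$ instances with a downward-closed constraint on which every strict $r$-batch policy loses a factor $\Omega(n^{1/5}/r)$.*

*Proof.* Let $D\ge2$, and let $q\in[D^2,2D^2]$ be prime. For each level $i\in[D]$ and all $z,y\in\mathbb F_q$, create an always active item $u(i,z,y)$ and an item $v(i,z,y)$ that is active with probability $1/q$. Thus $n\le8D^5$.

For $b\in\mathbb F_q^D$, put $\phi_{b,i}(z)=\sum_{l<i}b_lz^{l-1}$. Different prefixes $b_{<i}$ give polynomials that agree at fewer than $D$ points. Let $S_b$ contain all items whose coordinates satisfy $y=\phi_{b,i}(z)$. The feasible sets are the subsets of the sets $S_b$.

Write $v_{b,i}=v(i,b_i,\phi_{b,i}(b_i))$. Clause $b$ gives weight $1/q$ to each active pair formed by $v_{b,i}$ and a level-$i$ $u$-item of $S_b$. A sequential policy probes level by level, choosing $b_i$ so that $v_{b,i}$ is active whenever possible. It earns at least $D/2$.

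A strict policy ends inside some $S_b$. Consider any clause $b'\ne b$. The first level where $b'$ and $b$ differ contributes at most $1$. Later levels contribute at most $D/q$ each, and hence at most $1$ together. At earlier levels, $v_{b',i}=v_{b,i}$. So the policy's value is at most $2$ plus the number of active probed items $v_{b,i}$.

Consider the items first probed in one batch. Let $i^*$ be the deepest level at which they include at least $D$ $v$-items, or $0$ if there is none. Those items determine $b_{<i^*}$, and hence every $v_{b,i}$ with $i<i^*$, before the batch's states are seen. Each deeper level has fewer than $D$ $v$-items in the batch.

Outside level $i^*$, the batch thus contains at most $D^2$ candidates for the items $v_{b,i}$, all fixed in advance. In expectation at most one of them is active. Level $i^*$ adds at most one more. The expected value of the policy is therefore at most $2r+2$. □

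## V. Conclusion

For every fixed $d$, a polylogarithmic adaptivity gap for MPH-$d$ objectives over independent items requires exactly $d$ feasible batches in the worst case. The gap is then $(\log n)^{2d}$ up to powers of $\log\log n$. In the crawling model of [2], a fixed mutual-friend threshold $\theta$ can force an attacker to use $\theta+1$ batches, and all further interaction gains only a polylogarithmic factor.

Two questions remain open. For ACCU with $\theta+1$ batches, we place the exponent of $\log n$ only between $\theta-1$ and $2\theta$. Also, Algorithm 1 is not efficient, and we do not know whether a given sequential policy can be converted into a comparable batched one in polynomial time.
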